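# Noise-Induced Windup in Extended PID Control: Exact Stability Thresholds for Stochastic Systems with Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Zhao (2025) proved that the extended PID controller keeps a class of uncertain nonlinear systems of arbitrary relative degree bounded in mean square under persistent noise. They left input saturation open. We first consider single-input plants made of integrators fed by a contracting nonlinear nonaffine subsystem, with additive noise and an actuator that can act in both directions. For these plants we decide stability for all PID parameters with positive integral gain, with or without back-calculation anti-windup. Let $N$ be the number of integrators that remain in the loop during saturation. All moments are bounded if $N\le1$, and the state diverges almost surely if $N\ge3$. If $N=2$, the behavior is governed by one number $\kappa$, computed from the controller time constants and two open-loop step responses. The loop diverges almost surely if and only if $\kappa<1/6$, has a stationary law if and only if $\kappa>1/2$, and is mean square stable if and only if $\kappa>7/6$. We then consider multi-input plants with a strongly monotone input map, unforced drift below the saturation level, and subcritical noise growth. For these, a gain-scheduled extended PID bounds all moments at every relative degree, with a tail exponent that no bounded control improves over the class.

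## 1 Introduction

Every PID controller drives an actuator of limited range, and integrator windup is one of its best known failures in practice [2]. The recent theory of PID for uncertain nonlinear systems mostly assumes an unconstrained input. Global regulation of nonaffine systems of relative degree two was proved in [3], and exact gain regions for such deterministic systems were found in [4, 5].

Qu and Zhao [1] treated an arbitrary relative degree and allowed noise that does not vanish at the setpoint. They obtained global mean square stability and showed that large gains make the tracking error arbitrarily small. They named saturation as a problem for further study.

Persistent noise changes the nature of this problem. A deterministic loop may leave saturation for good after a transient. Nondegenerate Brownian noise keeps driving the loop into saturation, so local or semi-global results cannot decide its long-run behavior.

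For linear plants, the following is known. Saturated linear feedback cannot globally stabilize three or more integrators [6, 7]. It stabilizes two, but the loop is not input-to-state stable [8], although disturbances with bounded integrals can be tolerated [9]. Under white noise, the saturated single integrator is solved in [10]. Bounded controls with bounded state variance are studied in [11, 12, 13]. We know of no earlier exact noise threshold, even for the saturated double integrator.

This paper gives a necessary and sufficient condition for mean square stability of the saturated extended PID loop, for the single-input nonlinear plants of Assumptions 1 and 2 below. In the critical case it also locates the thresholds for divergence, for stationarity and for every moment, including the boundary values. These thresholds do not move when all PID gains are multiplied by a common factor. On integrating linear plants, the high-accuracy design of [1] can even force almost sure divergence (Section 6). We then show how scheduling the gains restores stability for a multi-input uncertainty class.

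The closest result in method is due to Hairer [14], who found a Bessel-type transition for two oscillators coupled to heat baths. We follow his use of corrected energy functions, which belongs to the perturbed test function method [15], and his version of Wonham's criterion [16]. The new difficulty is that the plant alternates between two different ergodic regimes, and every switch changes the energy at leading order. The scheduled controller is a known low-and-high gain construction [17, 18, 19]. Our contribution there is its stochastic analysis.

Section 2 formulates the problem. Section 3 classifies the fixed-gain loops, and Section 4 treats the scheduled design. Proofs are in Section 5, examples in Section 6 and conclusions in Section 7. Three auxiliary lemmas are in the Appendix.

## 2 Mathematical Formulation

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a probability law $\pi$, let $\pi(\psi)=\int\psi\,d\pi$. The closed-loop generator is $\mathcal L$. The *diffusion coefficient* of a function of the state is the coefficient of $dB$ in its Itô differential. Positive constants $c,C$ may change from line to line. The index $\epsilon$ takes the values $\pm1$, also written $\pm$.

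### 2.2 The Control System

Consider the system of [1] with an input constraint:

$$
dx_i=x_{i+1}dt\ \ (i<n),\qquad dx_n=f(x;u)dt+g(x)dB_t,\qquad y=x_1,\qquad |u|\le\bar u. \tag{1}
$$

Here $x_i,u\in\mathbb R^d$ and $B$ is a standard Brownian motion. Given a setpoint $y^*$, let $e=y^*-y$. Let $\operatorname{sat}$ be the projection onto the ball $\{|u|\le\bar u\}$. The saturated extended PID controller is

$$
u=\operatorname{sat}(v),\qquad v=I+\sum_{i=1}^nk_ie^{(i-1)},\qquad \dot I=k_0e+\alpha(u-v), \tag{2}
$$

where $k_0>0$, $k_1,\dots,k_n\in\mathbb R$ and $\alpha\ge0$. For $\alpha=0$ this is the controller of [1] followed by saturation. For $\alpha>0$ it includes back-calculation anti-windup with tracking time $1/\alpha$ [2]. The closed-loop state is $X=(x,v)$.

### 2.3 Assumptions

The first two assumptions are used in Section 3.

**Assumption 1.** We have $d=1$, $B$ is scalar and $g\equiv\sigma>0$. For some $\nu\in\{0,\dots,n\}$, the drift $f$ is a Lipschitz function of $u\in[-\bar u,\bar u]$ and $\zeta=(x_{\nu+1},\dots,x_n)$ only. The functions $f(\cdot;\pm\bar u)$ are smooth, with bounded derivatives of every positive order. The drift $F=(x_{\nu+2},\dots,x_n,f)$ of $\zeta$ is contracting: for some matrix $Q>0$,

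$$
(\zeta-\zeta')^\top Q\,[F(\zeta,u)-F(\zeta',u)]\le-c|\zeta-\zeta'|^2\quad\text{for all }\zeta,\zeta',\ |u|\le\bar u .
$$

Thus the plant consists of $\nu$ integrators fed by a stable nonlinear subsystem, which is absent if $\nu=n$. Monotonicity in $u$ is not required.

Let $r=x_\nu$ if $\nu\ge1$, and $r(t)=\int_0^t(y-y^*)ds$ if $\nu=0$. Under the constant input $\pm\bar u$, the process $\zeta$ has a unique stationary law $\pi_\pm$. Start $\zeta$ from $\pi_\mp$ and apply $u=\pm\bar u$. We show in Section 5.1 that this step response satisfies

$$
\pm\mathbf E[r(t)-r(0)]=a_\pm t-\lambda_\pm+o(1),\qquad \operatorname{Var}[r(t)-r(0)]=D_\pm t+o(t), \tag{3}
$$

with $D_\pm>0$. So $a_\pm$ are the speeds at full input, $\lambda_\pm$ the distances lost on reversal, and $D_\pm$ the diffusivities.

**Assumption 2.** The actuator can act in both directions: $a_+>0$ and $a_->0$.

Section 4 uses the following assumption instead. Put $[x]=\sum_{i=1}^n|x_i|^{1/(n+1-i)}$.

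**Assumption 3.** The dimensions of $u$ and $B$ are arbitrary, and $f,g$ are locally Lipschitz. For some $L_0,\sigma,\beta\ge0$, all $x$ and all $|u|,|u'|\le\bar u$,

$$
(u-u')^\top[f(x;u)-f(x;u')]\ge|u-u'|^2,\qquad |f(x;0)|\le L_0,\qquad \|g(x)\|_{\rm HS}^2\le\sigma^2(1+[x])^\beta .
$$

The first inequality is the integrated form of the gain assumption in [1].

## 3 Global Mean Square Stability

As in [1], stability concerns both the plant state and the PID output.

**Definition 1.** The loop (1)–(2) is *globally stable in mean square* if $\sup_{t\ge0}\mathbf E|X(t)|^2<\infty$ for every initial state.

**Definition 2.** The *type* of the loop is $N=\nu+1$ if $\alpha=0$, and $N=\nu$ if $\alpha>0$. When $N=2$, its *windup number* is

$$
\kappa=\frac{T(a_++a_-)-\frac12(\lambda_++\lambda_-)}{D_+/a_++D_-/a_-},\qquad
T=\begin{cases}k_1/k_0,&\alpha=0,\\ k_1/k_0-1/\alpha,&\alpha>0.\end{cases} \tag{4}
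$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix any initial state.*

1. *If $N\le1$, then $\sup_t\mathbf E|X(t)|^p<\infty$ for all $p>0$.*
2. *If $N\ge3$, then $|X(t)|\to\infty$ almost surely.*

The main result treats the remaining case.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $N=2$. Put $\theta=3\kappa-\frac32$, and fix any initial state.*

1. *If $\kappa<1/6$, then $|X(t)|\to\infty$ almost surely. If $\kappa\ge1/6$, then $\liminf_{t\to\infty}|X(t)|<\infty$ almost surely.*
2. *A stationary law exists if and only if $\kappa>1/2$.*
3. *For $p>0$, $\sup_t\mathbf E|X(t)|^p<\infty$ if and only if $p<\theta$.*
4. *Let $\pi$ be any stationary law and $p>0$. If $\alpha>0$, then $\pi(|e|^p)<\infty$ if and only if $p<\theta$. If $\alpha=0$, then $\pi(|e|^p)<\infty$ if and only if $p<2\theta$.*

**Corollary 1.** *Under Assumptions 1 and 2, the loop is globally stable in mean square if and only if $N\le1$, or $N=2$ and $\kappa>7/6$.*

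**Remark 1.** The number $\kappa$ does not involve $k_2,\dots,k_n$, the common scale of the gains, or the behavior of the plant for $|u|<\bar u$. Stability of the unsaturated loop is not assumed. When $N=2$, no tuning bounds all moments. Without anti-windup, the stationary error has finite variance exactly when $\kappa>5/6$.

**Remark 2.** Here is an informal explanation. Far from the setpoint, a loop of type two oscillates with an almost conserved energy. Noise supplies energy at a constant mean rate, and the saturated controller removes it only at a constant mean rate. The energy therefore behaves like a squared Bessel process, of dimension $3-6\kappa$. The values $\kappa=1/6$ and $\kappa=1/2$ correspond to dimensions $2$ and $0$.

## 4 Parameter Design and Performance Analysis

We now let the gains decrease when the state is large. Suppose $\delta:=\bar u-L_0>0$. Put

$$
y_0=\int_0^te\,ds,\qquad y_i=e^{(i-1)}\ \ (1\le i\le n),\qquad Y=(y_0,\dots,y_n).
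$$

Let $A_0$ be the upper shift matrix of size $n+1$, let $b=(0,\dots,0,1)^\top$, and define

$$
P^{-1}=\int_0^\infty e^{-t}e^{-A_0t}bb^\top e^{-A_0^\top t}dt,\qquad \mathsf D=\operatorname{diag}(n+1,\dots,1).
$$

These matrices act blockwise on $Y$, and $|Y|_P^2=Y^\top PY$. For $Y\ne0$, let $\tau_0(Y)$ be the unique positive solution of

$$
|\tau_0^{-\mathsf D}Y|_P^2=\delta^2/(n+1),
$$

and let $\tau_0(0)=0$. The *scheduled extended PID* is

$$
u=\operatorname{sat}(v),\qquad v=k\sum_{i=0}^n\binom{n+1}{i}\frac{y_i}{\tau^{\,n+1-i}},\qquad \tau=\max\{1,\tau_0(Y)\}. \tag{5}
$$

Near $Y=0$ this is an ordinary extended PID controller.

**Theorem 3.** *Suppose Assumption 3 holds with $L_0<\bar u$ and $\beta<1$, and let $k\ge2+2(n+1)L_0^2/\delta^2$. There is $c>0$ such that, for every initial state, the loop (1), (5) satisfies*

$$
\sup_{t\ge0}\mathbf E\exp\big(c[x(t)]^{1-\beta}\big)<\infty,\qquad \mathbf E\Big|\frac1t\int_0^te\,ds\Big|^2=O(t^{-2}). \tag{6}
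$$

*Suppose also that $f$ is $L$-Lipschitz in $x$, and that $k$ exceeds a constant depending only on $(n,\bar u,L_0,L)$. Let $z^*=(y^*,0,\dots,0)$. Then there are $\sigma_1,C>0$, independent of $g$, such that*

$$
\limsup_{t\to\infty}\frac1t\int_0^t\mathbf E|x(s)-z^*|^2ds\le C\sigma^2\qquad\text{whenever }\sigma\le\sigma_1. \tag{7}
$$

The next result applies to all progressively measurable controls with $|u|\le\bar u$, including those that know the plant.

**Proposition 1.** *Let $\sigma>0$.*

1. *If $L_0\ge\bar u$ or $\beta>1$, some plant satisfying Assumption 3 has $\mathbf E|x(t)|\to\infty$ under every such control.*
2. *If $\beta<1$, there are a plant satisfying Assumption 3 and a constant $C$ with $\sup_t\mathbf E\exp(C[x(t)]^{1-\beta})=\infty$ under every such control.*

**Remark 3.** Thus, for $\beta\ne1$, one scheduled PID stabilizes the whole class whenever each member can be stabilized by some bounded control. We do not decide the borderline case $\beta=1$.

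## 5 Proof of the Main Results

### 5.1 A normal form

Assumptions 1 and 2 are in force in Sections 5.1–5.4.

If $\alpha=0$, put $z=(I/k_0,e,\dots,e^{(\nu-1)})$, $\xi=\zeta$ and $\hat k_j=k_j$.

If $\alpha>0$, define $\hat k_j$ by $\hat k_{-1}=0$ and $\alpha\hat k_j+\hat k_{j-1}=k_j$. Put

$$
z=(e,\dots,e^{(\nu-1)}),\qquad \eta=v-\sum_{j<\nu}\hat k_je^{(j)},\qquad \xi=(\zeta,\eta).
$$

By (2),

$$
d\eta=\Big(-\alpha\eta+\alpha u+\sum_{j=\nu}^{n-1}k_je^{(j)}\Big)dt+k_n\,de^{(n-1)}-\hat k_{\nu-1}\,de^{(\nu-1)} .
$$

So the drift of $\eta$ is $-\alpha\eta$ plus a Lipschitz function of $(\zeta,u)$.

In both cases $z\in\mathbb R^N$, the pair $(z,\xi)$ is an invertible affine function of $X$, and

$$
dz_i=z_{i+1}dt\ \ (i<N),\qquad dz_N=-dr,\qquad v=\sum_{j=1}^N\hat k_{j-1}z_j+O(\langle\xi\rangle). \tag{8}
$$

Here $\hat k_0>0$ and $\hat k_1/\hat k_0=T$. Moreover $d\xi=\tilde F(\xi,u)dt+G\,dB$, with $\tilde F$ Lipschitz and $G$ constant.

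Take $\tilde Q=Q$ if $\alpha=0$. If $\alpha>0$, extend $Q$ by a small positive diagonal entry for $\eta$. Then $\xi^\top\tilde Q\tilde F\le-c|\xi|^2+C$. Hence $S=1+\xi^\top\tilde Q\xi$ satisfies

$$
\mathcal LS^i\le(-ci+C_i/S)\,S^i\qquad(i\ge1), \tag{9}
$$

with $c$ independent of $i$. By Lemma 1, all moments of $\xi$ are bounded in time and are finite under every stationary law.

Write $dr=m(\zeta,u)dt+\sigma_0\,dB$, where $\sigma_0=\sigma$ if $\nu=n$ and $\sigma_0=0$ otherwise. With the operator $\mathcal R_\epsilon$ of Lemma 2, put

$$
m_\epsilon=m(\cdot,\epsilon\bar u),\qquad\chi_\epsilon=\mathcal R_\epsilon m_\epsilon,\qquad \gamma_\epsilon=\sigma_0+\sigma\,\partial\chi_\epsilon/\partial x_n .
$$

If $\nu=n$, then $\chi_\epsilon=0$. In all cases $\nabla\chi_\epsilon$ and $\gamma_\epsilon$ are bounded. For any input, Itô's formula gives

$$
d(r+\chi_\epsilon)=\big[\pi_\epsilon(m_\epsilon)+O(1_{\{u\ne\epsilon\bar u\}})\big]dt+\gamma_\epsilon\,dB. \tag{10}
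$$

Taking $u\equiv\epsilon\bar u$ proves (3), with

$$
a_\epsilon=\epsilon\,\pi_\epsilon(m_\epsilon),\qquad \lambda_\epsilon=-\epsilon\,\pi_{-\epsilon}(\chi_\epsilon),\qquad D_\epsilon=\pi_\epsilon(\gamma_\epsilon^2). \tag{11}
$$

If $\nu=n$, then $D_\epsilon=\sigma^2>0$. Suppose $\nu<n$ and $D_\epsilon=0$. Since $\pi_\epsilon$ has full support, $\chi_\epsilon$ does not depend on $x_n$. Its Poisson equation becomes $\sum_{\nu<i<n}x_{i+1}\partial_{x_i}\chi_\epsilon=\text{const}-x_{\nu+1}$. Differentiating successively in $x_n,\dots,x_{\nu+2}$ gives $\nabla\chi_\epsilon=0$, which contradicts that equation. So $D_\epsilon>0$.

Finally, let $M_\epsilon(t)=\int_0^t\gamma_\epsilon\,dB$ along the closed loop, and put

$$
\Lambda(t)=1+|\xi(0)|+\sup_{s\le t}\big(|B_s|+|M_+(s)|+|M_-(s)|\big).
$$

Applying the inequality for $\tilde F$ to $\xi-GB$ gives $\sup_{s\le t}|\xi(s)|\le C\Lambda(t)$. Hence (10) implies, for $t_1\le t_2\le t$ and both values of $\epsilon$,

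$$
|z_N(t_2)-z_N(t_1)+\epsilon a_\epsilon(t_2-t_1)|\le C\int_{t_1}^{t_2}1_{\{u\ne\epsilon\bar u\}}ds+C\Lambda(t). \tag{12}
$$

### 5.2 Proof of Theorem 1

*Case $N\le1$.* If $N=0$, use (9). If $N=1$, take $q>2$ and

$$
V=\max(z_1-\chi_+,0)^q+\max(\chi_--z_1,0)^q+S^q .
$$

Where $\epsilon z_1\ge C\langle\xi\rangle$ with $C$ large, we have $u=\epsilon\bar u$ and only one of the first two terms is nonzero. By (10), its generator is at most $-c|z_1|^{q-1}+C$. Elsewhere the generators of both terms are $O(\langle\xi\rangle^{q-1})$. With (9), this gives $\mathcal LV\le-cV^{1-1/q}+C$. Since $|X|^q\le CV$ and $q$ is arbitrary, Lemma 1 proves the claim.

*Case $N\ge3$.* We show that the growing relay oscillation of [6] survives the noise and the nonlinear dynamics.

*Step 1: one ideal swing.* Let $b_1,\dots,b_{N-1}>0$ and $a\in\{a_+,a_-\}$. The polynomial

$$
\varphi(t)=\sum_{i=1}^{N-1}\frac{b_it^i}{i!}-\frac{at^N}{N!}
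$$

has exactly one positive zero $t_*$. The weights $\varpi_i=b_iN!/(i!\,a\,t_*^{N-i})$ sum to one. With $(i)_j=i(i-1)\cdots(i-j+1)$,

$$
-\varphi^{(j)}(t_*)=\frac{at_*^{N-j}}{N!}\Big[(N)_j-\sum_i\varpi_i(i)_j\Big].
$$

Since $0\le(i)_j\le(N-1)_j$, it follows that

$$
\frac jN\,\frac{at_*^{N-j}}{(N-j)!}\le-\varphi^{(j)}(t_*)\le\frac{at_*^{N-j}}{(N-j)!}\qquad(1\le j<N).
$$

So the ratios $|\varphi^{(j)}(t_*)|/|\varphi^{(N-1)}(t_*)|^{N-j}$ lie in $[2/C_0,C_0/2]$, for a constant $C_0$ depending only on $N$ and $a_\pm$. Also $\varpi_{N-1}\le1$ gives $at_*\ge Nb_{N-1}$, and hence

$$
-\varphi^{(N-1)}(t_*)=at_*-b_{N-1}\ge2b_{N-1}.
$$

*Step 2: one actual swing.* Let $\mathcal C(R)$ be the set of $z$ such that, with $\epsilon=\operatorname{sign}z_N$,

$$
|z_N|=R,\qquad |z_1|<R^{N-1},\qquad C_0^{-1}<\epsilon z_{j+1}/R^{N-j}<C_0\quad(1\le j<N).
$$

Let $\bar t$ be one plus the maximum of $t_*$ over $b\in[C_0^{-1},C_0]^{N-1}$ and $a=a_\pm$.

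We claim the following for all large $R$. If $z(t_0)\in\mathcal C(R)$ and $\Lambda(t_0+\bar tR)\le R^{7/8}$, then there are $t_1\in(t_0,t_0+\bar tR]$ and $R'\ge3R/2$ such that $z(t_1)\in\mathcal C(R')$ and $|z|\ge\sqrt R$ on $[t_0,t_1]$.

Suppose there were counterexamples with $R\to\infty$. We may assume they have the same $\epsilon$. Rescale them as

$$
Z_j(t)=\epsilon R^{-(N+1-j)}z_j(t_0+Rt),\qquad 0\le t\le\bar t.
$$

By (12), $|Z_N(t)-Z_N(t')|\le C|t-t'|+CR^{-1/8}$. So a subsequence converges uniformly, and the limit of $Z_1$ is $C^{N-1}$. By (8), $\epsilon v/(\hat k_0R^N)$ has the same limit as $Z_1$.

This limit starts at zero with positive slope. On compact intervals where it is positive, eventually $u=\epsilon\bar u$, so by (12) the limit of $Z_N$ has slope $-a_\epsilon$ there. The limit of $Z_1$ therefore equals a polynomial $\varphi$ from Step 1 on $[0,t_*]$, with $b_{N-1}=1$.

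Since $\varphi'(t_*)<0$, the limit changes sign at $t_*$. Thus $z_1$ vanishes at times $t_1$ whose rescaled values tend to $t_*$. The limit path avoids the origin on $[0,t_*]$. By Step 1, these times eventually satisfy the claim, a contradiction.

*Step 3: iteration.* Start with $z\in\mathcal C(R)$ and $|\xi|<R^{3/4}$. Doob's inequality on the intervals $[0,2^jR]$ shows that

$$
\mathbf P\big(\Lambda(t)\le2(R+t)^{3/4}\text{ for all }t\big)\ge1-CR^{-1/2}.
$$

On this event, Step 2 can be repeated indefinitely if $R$ is large. Indeed, the amplitudes $R_j$ grow by a factor of at least $3/2$, so the starting times satisfy $t_j+\bar tR_j\le3\bar tR_j$. Hence $\Lambda(t_j+\bar tR_j)\le R_j^{7/8}$. It follows that $|z(t)|\to\infty$ with probability at least $1/2$.

These initial states, over all large $R$, form an open set. It is accessible by Lemma 3(1), and Lemma 3(3) completes the proof. ∎

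### 5.3 Lyapunov functions for $N=2$

Put $w=z_1+Tz_2$, so that $v=\hat k_0w+O(\langle\xi\rangle)$. Choose a smooth $\Phi>0$ with $\Phi(w)=a_\epsilon|w|$ for $\epsilon w\ge1$. Define the energy and the averaged generator by

$$
H=\tfrac12z_2^2+\Phi(w),\qquad \bar{\mathcal L}h(t)=\mu\,[th''(t)-\theta h'(t)],\qquad \mu=\frac{D_+/a_++D_-/a_-}{3(1/a_++1/a_-)} .
$$

Say that a smooth $h$ on $(0,\infty)$ has *order $q$* if $|h^{(j)}(t)|\le C_jt^{q-j}$ for $t\ge1$ and all $j\ge1$.

**Proposition 2.** *If $h$ has order $q\in\mathbb R$, there are smooth functions $U>0$ and $W^\pm$ of the state such that*

$$
|W^\pm-h(H)\mp U|\le CH^{q-1/8}+\tfrac12U, \tag{13}
$$

$$
\pm\big[\mathcal LW^\pm-\bar{\mathcal L}h(H)\big]\le CH^{q-9/8}-\tfrac12U. \tag{14}
$$

*Moreover, $U\to0$ as $H\to\infty$ with $\xi$ bounded, and $U\to\infty$ as $|\xi|\to\infty$ with $H$ bounded.*

*Proof.* Write $\mathcal O(\phi)$ for a function bounded by $C\langle\xi\rangle^K\phi$, for some $C$ and $K$. Put $\omega=H^{1/2}/\langle w\rangle$. Note that $H\ge c$ and $cH^{-1/2}\le\omega\le H^{1/2}$. Steps 1–3 construct a smooth $W$ with

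$$
W=h(H)+\mathcal O(H^{q-1/2}),\qquad \mathcal LW=\bar{\mathcal L}h(H)+\mathcal O(H^{q-1}\omega). \tag{15}
$$

Step 4 removes the remainder.

*Step 1: the energy in one regime.* Fix $\epsilon$ and work on $\Omega_\epsilon=\{\epsilon w\ge-1\}$. Let $\mathcal L_\epsilon$ be the generator of $(z,\xi)$ with $u$ frozen at $\epsilon\bar u$. Put

$$
\varrho_\epsilon=\epsilon(z_2-\chi_\epsilon),\qquad H_\epsilon=\tfrac12\varrho_\epsilon^2+a_\epsilon\langle w\rangle,\qquad A_\epsilon=\sqrt{2H_\epsilon}.
$$

Then $H_\epsilon=H+\mathcal O(H^{1/2})$, and both $H_\epsilon/H$ and $H/H_\epsilon$ are $\mathcal O(1)$. In Steps 1 and 2 we drop the index $\epsilon$ where possible, and evaluate $h$, its derivatives and $\bar{\mathcal L}h$ at $H_\epsilon$.

By (10), $\mathcal L_\epsilon\varrho=-a$, and $\varrho$ has diffusion coefficient $-\epsilon\gamma$. Since $|w/\langle w\rangle-\epsilon|\le C/\langle w\rangle$ on $\Omega_\epsilon$,

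$$
\mathcal L_\epsilon\langle w\rangle=\varrho+\epsilon(\chi_\epsilon-Tm_\epsilon)+\mathcal O(\omega).
$$

Therefore

$$
\mathcal L_\epsilon H_\epsilon=\psi(\zeta)+\mathcal O(\omega),\qquad \psi=\tfrac12\gamma^2+\epsilon a(\chi_\epsilon-Tm_\epsilon),\qquad \bar\psi:=\pi_\epsilon(\psi)=\tfrac12D-Ta^2 .
$$

The diffusion coefficient of $H_\epsilon$ is $-\epsilon\gamma\varrho+O(1)$. Hence

$$
\mathcal L_\epsilon h=\psi h'+\tfrac12\gamma^2\varrho^2h''+\mathcal O(H^{q-1}\omega). \tag{16}
$$

Say that $\Theta(H_\epsilon,\varrho)$ has *weight $l$* if it is a finite sum of terms $\varrho^i\phi(H_\epsilon)$, where $i\ge0$ is an integer and $|\phi^{(j)}(t)|\le C_jt^{l-i/2-j}$ for $t\ge a$ and all $j\ge0$. For such $\Theta$, Itô's formula gives a diffusion coefficient $\mathcal O(H^{l-1/2})$ and

$$
\mathcal L_\epsilon\Theta=-a\,\partial_\varrho\Theta+\mathcal O\big(H^{l-1}(1+\omega)\big), \tag{17}
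$$

where $\partial_\varrho$ is taken at fixed $H_\epsilon$.

*Step 2: three correctors.* Let $\Xi_\epsilon=\epsilon(\chi_{-\epsilon}-\chi_\epsilon)$. By (11), $\pi_\epsilon(\Xi_\epsilon)=\lambda_{-\epsilon}$. With the semigroup $\mathcal P^\epsilon_t$ of Lemma 2, put

$$
Z(t,\zeta)=\mathcal P_t^\epsilon\Xi_\epsilon(\zeta)-\lambda_{-\epsilon},\qquad \vartheta=\langle w\rangle/A .
$$

Shortly before a switch, $\vartheta$ approximates the time remaining until it. Define $W_\epsilon=h+\Theta^1+\Theta^2+\Theta^3$, where

$$
\begin{aligned}
\Theta^1&=h'\,\mathcal R_\epsilon\psi+\tfrac12\varrho^2h''\,\mathcal R_\epsilon(\gamma^2),\\
\Theta^2&=a^{-1}\big[(\bar\psi h'-\bar{\mathcal L}h)\varrho+\tfrac16Dh''\varrho^3\big]-\tfrac12\lambda_\epsilon Ah',\\
\Theta^3&=\tfrac12(A-\varrho)h'\,Z(\vartheta,\zeta).
\end{aligned}
$$

The first averages over $\zeta$, the second averages over a swing, and the third anticipates the next switch.

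The factors $h'$ and $\varrho^2h''$ have weight $q-1$, and $\Theta^2$ has weight $q-\frac12$. By (17) and Lemma 2, up to $\mathcal O(H^{q-1}\omega)$,

$$
\mathcal L_\epsilon\Theta^1=(\bar\psi-\psi)h'+\tfrac12(D-\gamma^2)\varrho^2h'',\qquad
\mathcal L_\epsilon\Theta^2=\bar{\mathcal L}h-\bar\psi h'-\tfrac12D\varrho^2h'' .
$$

For $\Theta^3$, apply (17) to $A^{-1}$. This shows that $\mathcal L_\epsilon\vartheta=\varrho/A+\mathcal O(H^{-1/2}(1+\omega))$, and that $\vartheta$ has diffusion coefficient $\mathcal O(H^{-1/2}(1+\vartheta))$. The function $Z$ solves the backward equation and decays exponentially with all its derivatives. Therefore

$$
\mathcal L_\epsilon[Z(\vartheta,\zeta)]=(1+\varrho/A)\,\partial_tZ+\mathcal O\big(H^{-1/2}(1+\omega)e^{-c\vartheta}\big).
$$

The factor $\frac12(A-\varrho)h'$ has generator and diffusion coefficient $\mathcal O(H^{q-1})$. We also have the exact identity

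$$
\tfrac12(A-\varrho)(1+\varrho/A)=\frac{A^2-\varrho^2}{2A}=a\vartheta .
$$

Hence $\mathcal L_\epsilon\Theta^3=\mathcal O(H^{q-1}(1+\omega)e^{-c\vartheta})$. This is $\mathcal O(H^{q-1}\omega)$, because $e^{-c\vartheta}\le C/\vartheta=\mathcal O(\omega)$.

Adding these results to (16) gives $\mathcal L_\epsilon W_\epsilon=\bar{\mathcal L}h(H_\epsilon)+\mathcal O(H^{q-1}\omega)$. Replacing $H_\epsilon$ by $H$ costs $\mathcal O(H^{q-3/2})$.

The operator $\mathcal L-\mathcal L_\epsilon$ is of first order with bounded coefficients. On $\Omega_\epsilon$ it vanishes unless $\langle w\rangle\le C\langle\xi\rangle$. Since $\nabla W_\epsilon=\mathcal O(H^{q-1/2})$, it contributes $\mathcal O(H^{q-1}\omega)$. Thus $W_\epsilon$ satisfies (15) on $\Omega_\epsilon$.

*Step 3: matching at a switch.* Consider a state with $|w|\le1$, and choose $\epsilon$ so that $\epsilon z_2\le0$. Now put $A=\sqrt{2H}$ and evaluate $h',h'',\bar{\mathcal L}h$ at $H$. Up to $\mathcal O(1)$,

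$$
A_\pm=A,\qquad\varrho_\epsilon=-A,\qquad\varrho_{-\epsilon}=A,\qquad H_{-\epsilon}-H_\epsilon=A\,\Xi_\epsilon .
$$

Also $\vartheta=\mathcal O(H^{-1/2})$ in both regimes, and $\Theta^1_\pm=\mathcal O(H^{q-1})$. So, up to $\mathcal O(H^{q-1})$,

$$
\begin{aligned}
h(H_{-\epsilon})-h(H_\epsilon)&=Ah'\,\Xi_\epsilon,\\
\Theta^3_{-\epsilon}-\Theta^3_\epsilon&=-Ah'\,(\Xi_\epsilon-\lambda_{-\epsilon}),\\
\Theta^2_{-\epsilon}-\Theta^2_\epsilon&=A\sum_\pm\frac{\bar\psi_\pm h'-\bar{\mathcal L}h+\frac13D_\pm Hh''}{a_\pm}+\tfrac12Ah'(\lambda_\epsilon-\lambda_{-\epsilon}).
\end{aligned}
$$

Let $\Sigma=\sum_\pm D_\pm/a_\pm$. By (4),

$$
\sum_\pm\frac{\bar\psi_\pm}{a_\pm}+\frac{\lambda_++\lambda_-}2=\Sigma\Big(\frac12-\kappa\Big)=-\frac{\Sigma\theta}3 .
$$

The three right-hand sides therefore add up to

$$
A\Big[\frac\Sigma3(Hh''-\theta h')-\Big(\frac1{a_+}+\frac1{a_-}\Big)\bar{\mathcal L}h\Big]=0 .
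$$

Thus $W_+-W_-=\mathcal O(H^{q-1})$ for $|w|\le1$.

Take a smooth function $\iota(w)$ equal to $0$ for $w\le-1$ and to $1$ for $w\ge1$. Put $W=\iota W_++(1-\iota)W_-$. The terms of $\mathcal LW$ that involve derivatives of $\iota$ are $\mathcal O(H^{q-1/2})$. They are supported in $|w|\le1$, where $\omega\ge cH^{1/2}$. This proves (15).

*Step 4: removing the remainder.* Let $J=H^{q-5/4}z_2\operatorname{arsinh}w$. Both $\mathcal LH$ and the diffusion coefficient of $H$ are $\mathcal O(H^{1/2})$. Hence

$$
\mathcal LJ=H^{q-5/4}\frac{z_2^2}{\langle w\rangle}+\mathcal O\big(H^{q-5/4}[\omega+\log(2+H)]\big).
$$

Since $z_2^2\ge2H-C\langle w\rangle$, we obtain from (15)

$$
\pm\big[\mathcal L(W\mp J)-\bar{\mathcal L}h(H)\big]\le-2H^{q-3/4}\omega+C\langle\xi\rangle^K\big[H^{q-1}\omega+H^{q-5/4}\log(2+H)\big],
$$

$$
|W\mp J-h(H)|\le C\langle\xi\rangle^KH^{q-1/2}.
$$

Where $\langle\xi\rangle^K\le H^{1/16}$, the right-hand sides are at most $CH^{q-9/8}$ and $CH^{q-1/8}$, respectively. Put $j=|q|+2$. Where $\langle\xi\rangle^K>H^{1/16}$, both are at most $CS^{K_1}(1+H)^{-j}$ for some $K_1$.

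Let $U=S^i(H+S)^{-j}$ with $i>K_1+j$. It has the stated limits. Since $U\ge S^{i-j}(1+H)^{-j}$, the last bound is at most $\frac12U+CH^{-j}$.

We have $|\mathcal L(H+S)|\le C(H+S)$, and the diffusion coefficient of $H+S$ is $O((H+S)^{1/2})$. So (9) gives

$$
\mathcal LU\le(-ci+C_j+C_{ij}/S)\,U .
$$

For large $i$, this implies $\mathcal LU\le-U+CH^{-j}$. Hence $W^\pm=W\mp J\pm U$ satisfy (13) and (14). ∎

### 5.4 Proof of Theorem 2

We use $\bar{\mathcal L}t^q=\mu q(q-1-\theta)t^{q-1}$. The values $\kappa=1/6$ and $\kappa=1/2$ correspond to $\theta=-1$ and $\theta=0$. Sets on which both $H$ and $U$ are bounded are bounded.

*Step 1: divergence for $\theta<-1$.* Take $h=t^q$ with $1+\theta<q<0$. By Proposition 2, $W^+>0$ and $\mathcal LW^+\le0$ outside a compact set. Also $W^+\to0$ as $H\to\infty$ with $\xi$ bounded.

For a large closed ball $\mathcal B$, the open set

$$
O=\{X\notin\mathcal B:\ W^+(X)<\tfrac12\min\nolimits_{\partial\mathcal B}W^+\}
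$$

is therefore accessible by Lemma 3(1). By the supermartingale inequality, a path starting in $O$ hits $\mathcal B$ with probability at most $1/2$. Lemma 3(3) gives $|X(t)|\to\infty$ almost surely.

*Step 2: no divergence for $\theta\ge-1$.* Take $h=\log t-t^{-1/16}$, which has order $0$. Then $\bar{\mathcal L}h\le-ct^{-17/16}$. So $W^+\to\infty$ at infinity, and $\mathcal LW^+\le0$ outside a compact set. Start $W^+(X(t))$ at any integer time and stop it on entering this set. The result is a supermartingale bounded below, so it has a finite limit. Hence $\mathbf P(|X(t)|\to\infty)=0$. This proves part 1.

*Step 3: finite moments.* Let $0<p<\theta$, and take $h=t^q$ with $1+p<q<1+\theta$. For large $C$, the function $V=W^++C\ge1$ is comparable to $H^q+U$, and

$$
\mathcal LV\le-c(H^{q-1}+U)+C\le-cV^{1-1/q}+C.
$$

By Lemma 1, $\sup_t\mathbf EH^p<\infty$, and $\pi(H^p)<\infty$ for every stationary law $\pi$. Since $|X|\le C(H+|\xi|)$, also $\sup_t\mathbf E|X|^p<\infty$. The process is Feller, so the Krylov–Bogolyubov argument gives a stationary law when $\theta>0$.

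*Step 4: infinite moments.* Let $\theta_0=\max(\theta,0)$. We show that no stationary law $\pi$ satisfies $\pi(H^{\theta_0})<\infty$. The argument adapts [14, 16].

Take $q=1+\theta$ if $\theta\ge0$. Otherwise take $\max(1+\theta,\frac12)<q<1$. Let $W_1$ be the function $W^-$ for $h=t^q-t^{q-1/16}$. For large $t$ we have $\bar{\mathcal L}h\ge ct^{q-17/16}$. So there is $w_0$ such that $\mathcal LW_1>0$ on $\{W_1>w_0\}$. Also $W_1\le CH^q$.

Let $W_2$ be the function $W^+$ for $h=t^q\log t$, which has order $q+\frac1{16}$, plus a constant making $W_2\ge0$. Here

$$
\bar{\mathcal L}h=\mu\big[q(q-1-\theta)\log t+2q-1-\theta\big]t^{q-1},
$$

so $\mathcal LW_2\le CH^{\theta_0}$. By (13), $V_s=W_1-sW_2$ tends to $-\infty$ at infinity for every $s>0$.

Choose a convex $\phi\in C^2$ that vanishes on $(-\infty,w_0]$ and has $0<\phi'\le1$ beyond $w_0$. Then $\phi(V_s)$ has compact support. If $\pi$ is stationary and $\pi(H^{\theta_0})<\infty$, it follows that

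$$
0=\pi\big(\mathcal L\phi(V_s)\big)\ge\pi\big(\phi'(V_s)\,\mathcal LW_1\big)-Cs\,\pi(H^{\theta_0}).
$$

The integrand $\phi'(V_s)\mathcal LW_1$ is nonnegative, because $V_s\le W_1$. Letting $s\to0$, Fatou's lemma gives $\pi(W_1>w_0)=0$. But $W_1\to\infty$ as $H\to\infty$ with $\xi$ bounded, so $\{W_1>w_0\}$ is accessible. This contradicts Lemma 3(2).

In particular, no stationary law exists for $\theta\le0$. This proves part 2.

*Step 5: the individual coordinates.* Start the process from a stationary law $\pi$. By the moment bounds for $\xi$ and the Burkholder–Davis–Gundy inequality, $\mathbf P(\Lambda(R)>R^{3/4})=O(R^{-j})$ for every $j$.

Work on the event $\Lambda(R)\le R^{3/4}$. By (12), there is a fixed $s\in(0,\frac13)$ such that, for large $R$, $|z_2(t)-z_2(0)|\le R/2$ on $[0,sR]$. There are two cases of interest.

- If $|z_2(0)|>R$, then $|z_1(sR)-z_1(0)|\ge sR^2/2$.
- If $|z_2(0)|\le R$ and $|z_1(0)|>R^2$, then $|z_1|\ge R^2/2$ on $[0,sR]$. By (8), $u$ stays at one limit. So (12) gives $|z_2(sR)-z_2(0)|\ge cR$.

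By stationarity,

$$
\pi(|z_2|>R)\le2\pi(|z_1|>cR^2)+O(R^{-j}),\qquad
\pi(|z_1|>R^2)\le3\pi(|z_2|>cR)+O(R^{-j}).
$$

Thus $\pi(|z_1|^p)$, $\pi(|z_2|^{2p})$ and $\pi(H^p)$ are finite or infinite together. By Steps 3 and 4, they are finite exactly when $p<\theta$. Since $e=z_1$ for $\alpha>0$ and $e=z_2$ for $\alpha=0$, part 4 follows.

Finally, suppose $\sup_t\mathbf E|X|^p<\infty$ for some initial state. The Krylov–Bogolyubov argument gives a stationary law with $\pi(|z_1|^p)<\infty$, so $p<\theta$. With Step 3, this proves part 3. ∎

### 5.5 Proof of Theorem 3

Integration by parts gives $A_0P^{-1}+P^{-1}A_0^\top+P^{-1}=bb^\top$. Equivalently,

$$
PA_0+A_0^\top P=Pbb^\top P-P. \tag{18}
$$

So $A_0-bb^\top P$ is similar to $-I_{n+1}-A_0^\top$, and all its eigenvalues equal $-1$. Hence $(Pb)_i=\binom{n+1}{i}$ for $0\le i\le n$. Next,

$$
\tau^{\mathsf D}P^{-1}\tau^{\mathsf D}=\tau\int_0^\infty e^{-t/\tau}e^{-A_0t}bb^\top e^{-A_0^\top t}dt .
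$$

Differentiating at $\tau=1$ gives $P\mathsf D+\mathsf DP>0$. Therefore $\tau_0$ is well defined, is smooth for $Y\ne0$, and satisfies $\tau_0(\lambda^{\mathsf D}Y)=\lambda\tau_0(Y)$. In particular $|y_i|\le C\tau^{n+1-i}$ and $1+[x]\le C\tau$.

Put $\tilde Y=\tau^{-\mathsf D}Y$ and $s=b^\top P\tilde Y$. Then $v=ks$ and $|s|\le\sqrt{n+1}\,|\tilde Y|_P\le\delta$. Since $u$ is a positive multiple of $s$, Assumption 3 gives $s^\top f\ge|s|(|u|-L_0)$. Hence $|s|^2-2s^\top f$ is nonpositive when $|u|=\bar u$, and is at most $L_0^2/k$ when $u=ks$.

By implicit differentiation and (18), the first-order part of $\mathcal L\tau$ on $\{\tau>1\}$ is

$$
\frac{-|\tilde Y|_P^2+|s|^2-2s^\top f}{\tilde Y^\top(P\mathsf D+\mathsf DP)\tilde Y}\le-c. \tag{19}
$$

By homogeneity, the first and second derivatives of $\tau$ in $y_n$ are $O(1)$ and $O(\tau^{-1})$. So $\mathcal L\tau\le-c+C\tau^{\beta-1}$, and the diffusion coefficient of $\tau$ is $O(\tau^{\beta/2})$.

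Let $V\ge1$ be smooth and equal to $\exp(c_1\tau^{1-\beta})$ for $\tau\ge2$. For small $c_1>0$,

$$
\mathcal LV\le-c\tau^{-\beta}V+C\le-cV^{2/3}+C.
$$

This excludes explosion [20, Theorem 3.5]. Lemma 1 gives $\sup_t\mathbf EV^{1/3}<\infty$, and both statements in (6) follow.

For (7), note that $u^\top f(z^*;u)>0$ when $|u|=\bar u$. By Brouwer's theorem, $f(z^*;u^*)=0$ for some $u^*$, and Assumption 3 gives $|u^*|\le L_0$. Put

$$
Y^*=(u^*/k,0,\dots,0),\qquad V_*=|Y-Y^*|_P^2,\qquad s_*=s-u^*/k.
$$

For large $k$ we have $\tau_0(Y^*)<1$. On $\{\tau=1\}$, the first-order part of $\mathcal LV_*$ is $-V_*+|s_*|^2-2s_*^\top f$. Write $ks_*=(u-u^*)+(v-u)$ and use

$$
(u-u^*)^\top f\ge|u-u^*|^2-L|x-z^*||u-u^*|,\qquad (v-u)^\top f\ge\delta|v-u|,\qquad |v-u|\le k\delta .
$$

For $k\ge2$, these give $k(|s_*|^2-2s_*^\top f)\le L^2|x-z^*|^2$. So for large $k$ the first-order part is at most $-V_*/2$ on $\{\tau=1\}$. By continuity, it is at most $-V_*/4$ on $\{\tau\le1+c\}$ for some $c>0$. Elsewhere both it and $V_*$ are $O(\tau^{2n+2})$.

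Let $W=V_*+C_1(\tau-1)^{2n+3}$ with $C_1$ large. By (19),

$$
\mathcal LW\le-\tfrac14V_*-(\tau-1)^{2n+2}+C\sigma^2\tau^{2n+2}.
$$

For small $\sigma$, this is at most $-\frac14V_*+C\sigma^2$. Integrating in time proves (7). ∎

### 5.6 Proof of Proposition 1

It suffices to take $d=1$, since the examples can be placed in the first coordinate.

If $L_0\ge\bar u$, take $f=u+\bar u$ and $g=\sigma$. Then $x_n(t)\ge x_n(0)+\sigma B_t$, so $\mathbf E|x_n(t)|\to\infty$.

For the other claims, take $f=u$ and $g=\sigma(1+|x_n|)^{\min(\beta,2)/2}$. Let $W$ be the even function with $W(0)=0$ and

$$
W'(x)=\frac1{\bar u}\Big[\exp\Big(2\bar u\int_0^xg^{-2}\Big)-1\Big],\qquad x\ge0.
$$

Then $\frac12g^2W''=1+\bar u|W'|$. So $W(x_n(t))-t$ is a local submartingale under every control.

If $\beta>1$, then $W'$ is bounded and the martingale part is square integrable. Hence $\mathbf E|x_n(t)|\ge ct$.

If $\beta<1$, then $W+|gW'|^2\le C\exp(C|x|^{1-\beta})$. If this exponential moment were bounded in time, the martingale part would be square integrable. We would then have $t\le\mathbf EW(x_n(t))\le C$ for all $t$, which is impossible. ∎

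## 6 Examples

Let $\nu\ge1$, and let $\Delta(s)=\sum_j\Delta_js^j$ be a monic Hurwitz polynomial of degree $n-\nu$. Consider

$$
f=\phi(u)-\sum_{j<n-\nu}\Delta_jx_{\nu+1+j},\qquad g=\sigma,
$$

where $\phi$ is Lipschitz and $\phi(-\bar u)<0<\phi(\bar u)$. The constants in (3) are

$$
a_\pm=\frac{|\phi(\pm\bar u)|}{\Delta(0)},\qquad D_\pm=\frac{\sigma^2}{\Delta(0)^2},\qquad \lambda_\pm=(a_++a_-)\frac{\Delta'(0)}{\Delta(0)}.
$$

So for $N=2$,

$$
\kappa=\Big(T-\frac{\Delta'(0)}{\Delta(0)}\Big)\frac{|\phi(\bar u)\phi(-\bar u)|}{\sigma^2}. \tag{20}
$$

**PI control of an integrator.** For $dy=u\,dt+\sigma\,dB$ and $\alpha=0$, we have $\kappa=k_1\bar u^2/(k_0\sigma^2)$. For all positive gains, this loop is mean square stable without saturation, and globally asymptotically stable without noise. With both present, it diverges almost surely exactly when $k_0\sigma^2>6k_1\bar u^2$.

**Classical PID control of a loaded mass.** Let $n=\nu=2$ and $f=u+\ell$, with $|\ell|<\bar u$. Without anti-windup, the loop diverges almost surely for all gains in (2) and all $\sigma>0$. With back-calculation, put $T_i=k_1/k_0$ and $T_t=1/\alpha$. The loop is then globally stable in mean square if and only if

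$$
(T_i-T_t)(\bar u^2-\ell^2)>\tfrac76\sigma^2 .
$$

**The high-accuracy design.** Theorem 3 of [1] obtains a mean square error of order $1/\lambda$ by choosing gains with $k_1/k_0<1/(n\lambda)$. By (20), any loop of type two in the family above diverges almost surely under these gains once

$$
\lambda\ge\frac{6\,|\phi(\bar u)\phi(-\bar u)|}{n\sigma^2}.
$$

This is consistent with [1], where the input is unconstrained.

## 7 Conclusion

Under Assumptions 1 and 2, mean square stability of the saturated extended PID loop is decided by its type and, for type two, by the windup number $\kappa$. Raising all gains together does not change the answer. Under Assumption 3 with $\beta\ne1$, a scheduled extended PID stabilizes the class whenever bounded controls can stabilize each member. The fixed-gain classification for coupled inputs, state-dependent noise or undamped oscillatory modes remains open, as does the case $\beta=1$.

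## Appendix

The first lemma is a variant of the time-dependent Lyapunov argument for polynomial drift conditions; compare [21].

**Lemma 1.** *For a nonexplosive diffusion, suppose that $V\ge1$ is $C^2$ and $\mathcal LV\le-cV^{1-1/q}+C$ with $q>1$. For $0<p<q-1$, there are $c',C'>0$ such that*

$$
\mathbf EV(X(t))^{p/q}\le V(X(0))(1+c't)^{p-q}+C'.
$$

*Moreover, $\pi(V^{p/q})\le C'$ for every stationary law $\pi$.*

*Proof.* Fix $t$ and let $c'=cp/q^2$. For $s\le t$ and $w\ge1$, put $\ell=w^{1/q}+c'(t-s)$ and $\Psi(s,w)=w\ell^{p-q}$. Then

$$
\Psi_w=\ell^{p-q}\Big(1-\frac{q-p}{q}\,\frac{w^{1/q}}{\ell}\Big).
$$

This is nonincreasing in $w$ and lies between $\frac pq\ell^{p-q}$ and $\ell^{p-q}$. Also $\Psi_s\le c'q\,w^{1-1/q}\ell^{p-q}$. Hence

$$
(\partial_s+\mathcal L)\Psi(s,V)\le C(1+c'(t-s))^{p-q}.
$$

The integral of the right-hand side over $[0,t]$ is bounded uniformly in $t$. Itô's formula, localization and Fatou's lemma give the first claim.

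For the second, apply the first to bound $\mathbf E\min(V^{p/q},R)$. Integrate over the initial state with respect to $\pi$, let $t\to\infty$, and then let $R\to\infty$. ∎

Call a function *moderate* if it is smooth and it and all its derivatives grow at most polynomially. Let $\mathcal P_t^\epsilon$ be the semigroup of $\zeta$ under the input $\epsilon\bar u$.

**Lemma 2.** *Under Assumption 1, $\mathcal P^\epsilon_t$ has a unique stationary law $\pi_\epsilon$, which has all moments and full support. If $\psi$ is moderate, then $\mathcal P_t^\epsilon\psi-\pi_\epsilon(\psi)$ and each of its derivatives in $(t,\zeta)$ have bounds of the form $Ce^{-ct}\langle\zeta\rangle^K$. Consequently*

$$
\mathcal R_\epsilon\psi=\int_0^\infty\big[\mathcal P_t^\epsilon\psi-\pi_\epsilon(\psi)\big]dt
$$

*is moderate, has $\pi_\epsilon$-mean zero, and solves $\mathcal L_\epsilon\mathcal R_\epsilon\psi=\pi_\epsilon(\psi)-\psi$. Its gradient is bounded if that of $\psi$ is.*

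*Proof.* The noise is additive, so two solutions driven by the same $B$ approach each other at a deterministic exponential rate. As in (9), $\mathbf E\langle\zeta(t)\rangle^K\le C\langle\zeta(0)\rangle^K$. These facts give existence and uniqueness of $\pi_\epsilon$, its moments, and the bound on $\mathcal P^\epsilon_t\psi-\pi_\epsilon(\psi)$.

The first derivative of the flow in $\zeta(0)$ solves a contracting linear equation. Each higher derivative solves the same equation, forced by products of lower derivatives with bounded coefficients. By induction, all of them decay exponentially. Differentiating under the expectation gives the spatial bounds. The time derivatives follow from $\partial_t\mathcal P_t^\epsilon\psi=\mathcal P_t^\epsilon\mathcal L_\epsilon\psi$ and $\pi_\epsilon(\mathcal L_\epsilon\psi)=0$. Integration in $t$ gives the claims about $\mathcal R_\epsilon$.

For the support, join any two values of $\zeta$ by a smooth path of $x_{\nu+1}$, and solve the last equation of (1) for the driving path. Solutions depend continuously on the driving path in the uniform norm. Wiener measure charges every uniform neighborhood of that path. So every open set has positive transition probability from every point. ∎

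Call an open set $O$ *accessible* if, from every initial state, $\mathbf P(X(t)\in O)>0$ for some $t$.

**Lemma 3.** *Consider the loop (1)–(2) under Assumption 1, with $N\ge2$.*

1. *For each initial state there is $C$ such that, for all $R\ge1$, the support of $X(R)$ contains a state with $z=(0,R^{N-1},\dots,R)$ and $|\xi|\le C$.*
2. *Every stationary law gives positive mass to every accessible set.*
3. *Suppose that for each large closed ball $\mathcal B$ there is an accessible set, from every point of which the path eventually leaves $\mathcal B$ for good with probability at least $1/2$. Then $|X(t)|\to\infty$ almost surely, from every initial state.*

*Proof.* (1) Prescribe $z_1(t)=\varphi_0(t)+R^N\varphi_1(t/R)$ on $[0,R]$, with $\varphi_0,\varphi_1$ smooth. Choose $\varphi_0$ to match the derivatives fixed by the initial state and to vanish for $t\ge1/2$. Choose $\varphi_1$ to vanish near $0$, with $\varphi_1(1)=0$ and $\varphi_1^{(j)}(1)=1$ for $1\le j<N$.

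This determines $x$, then the controller state, and then a driving path with derivative $(\dot x_n-f)/\sigma$. Each derivative of $z_1$ of order at least $N$ is bounded uniformly in $R$. Hence so are $\zeta$, the derivative of the driving path, and $\eta$. Conclude by continuity in the driving path, as in Lemma 2.

(2) The function $t\mapsto\mathbf P_X(X(t)\in O)$ is lower semicontinuous. So $\int_0^\infty e^{-t}\mathbf P_X(X(t)\in O)dt>0$ for every initial state $X$. Its integral with respect to a stationary law $\pi$ equals $\pi(O)$.

(3) The probability of hitting the accessible set is positive and lower semicontinuous in the initial state. So it is at least some $c>0$ on $\mathcal B$. Let $E_j$ be the event that the path visits $\mathcal B$ after time $j$, and let $E=\bigcap_jE_j$. The strong Markov property gives $\mathbf P(E)\le(1-c/2)\mathbf P(E_j)$. Letting $j\to\infty$ gives $\mathbf P(E)=0$. This holds for every large ball. ∎

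## References

[1] B. Qu, C. Zhao. Theory and design of extended PID control for stochastic systems with structural uncertainties. arXiv:2512.02467, 2025.

[2] K. J. Åström, T. Hägglund. *Advanced PID Control*. ISA, 2006.

[3] C. Zhao, L. Guo. Towards a theoretical foundation of PID control for uncertain nonlinear systems. *Automatica* 142, 2022.

[4] C. Zhao. Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130, 2026.

[5] C. Zhao, J. Zhu, L. Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system. arXiv:2610.32703, 2026.

[6] A. T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. *Int. J. Control* 10, 1969.

[7] H. J. Sussmann, Y. Yang. On the stabilizability of multiple integrators by means of bounded feedback controls. *Proc. IEEE CDC*, 1991.

[8] G. Shi, A. Saberi. On the input-to-state stability (ISS) of a double integrator with saturated linear control laws. *Proc. ACC*, 2002.

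[9] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip. Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback. *Automatica* 48, 430–435, 2012.

[10] Z. Wen, S. Roy, A. Saberi. On the dynamic response of a saturating static feedback-controlled single integrator driven by white noise. *IEEE Trans. Automat. Control* 55, 959–965, 2010.

[11] A. A. Stoorvogel, A. Saberi, S. Weiland. On external semi-global stochastic stabilization of linear systems with input saturation. *Proc. ACC*, 5845–5850, 2007.

[12] A. A. Stoorvogel, A. Saberi. On external semi-global stochastic stabilization of a double integrator with input saturation. *Proc. IEEE CDC*, 2008.

[13] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, J. Lygeros. Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input. arXiv:0907.1436, 2009.

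[14] M. Hairer. How hot can a heat bath get? *Commun. Math. Phys.* 292, 2009.

[15] G. C. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.

[16] W. M. Wonham. Liapunov criteria for weak stochastic stability. *J. Differential Equations* 2, 1966.

[17] A. Megretski. $L_2$ BIBO output feedback stabilization with saturated control. *Proc. IFAC World Congress*, 1996.

[18] Z. Lin. Global control of linear systems with saturating actuators. *Automatica* 34, 1998.

[19] B. Zhou, G. Duan, Z. Lin. A parametric Lyapunov equation approach to the design of low gain feedback. *IEEE Trans. Automat. Control* 53, 2008.

[20] R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[21] R. Douc, G. Fort, A. Guillin. Subgeometric rates of convergence of $f$-ergodic strong Markov processes. *Stochastic Process. Appl.* 119, 2009.
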